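\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\err}{\mathcal E}
\newcommand{\opt}{\operatorname{opt}}

\title{\bf The Optimal Error of PAC Learning in the Semialgebraic Setting
Is Computable within a Factor $e$ and No Better}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a binary hypothesis class defined by polynomial inequalities, the
Tarski--Seidenberg Theorem computes the VC dimension, and with it the order of
magnitude of the sample complexity. We ask how much more can be computed. The
smallest expected error achievable from $m$ observations in the realizable case
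can be approximated by an algorithm within a factor $e=2.718\ldots$, and we prove
that no algorithm achieves any smaller factor. For every fixed $\epsilon<1/2$ and
$\delta$, the PAC sample complexity cannot be approximated within a factor
smaller than $e$ either. These negative results persist under an a priori bound
on the support of the probabilities. Over the real algebraic numbers they hold
whether or not the learners are required to be computable.
\end{abstract}

\section{Introduction}

After \cite{BD19} showed that learnability can be independent of ZFC,
\cite{Gan20} looked for conditions under which questions about learning can be
decided. It observed that, once the set of features is finite, the failure of a
learner is described by polynomial relations among real unknowns. The
Tarski--Seidenberg Theorem then determines the sample complexity exactly.

That theorem handles real features and real parameters as easily as real
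probabilities. It is therefore natural to drop the discretization and consider
\emph{semialgebraic} classes, such as halfspaces, polynomial classifiers, or ReLU
networks of a given architecture. Every such class has finite VC dimension
\cite{GJ95}. Quantifier elimination computes this dimension, finds empirical risk
minimizers, and lists all the traces of the class on sets of a given size. For
small $\epsilon$ and $\delta$, the VC dimension gives the sample complexity up to
a universal constant \cite{EHKV89,Han16}. What remains open to computation is the
constant.

The known undecidability results do not address this question. Those of
\cite{BD19,HY23,BMM26} depend on the arithmetic of infinite cardinals. Those of
\cite{Sch99,Caro21,Ste22} concern classes generated by arbitrary programs, for
which even finiteness of the VC dimension is undecidable.

We find the exact limit of what can be computed about the optimal expected error.
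It can be approximated within a factor $e$. This follows quickly from quantifier
elimination and the known comparison between leave-one-out error and expected
error \cite{HLW94,DS14,Asi24}. Our main result is the converse: \emph{approximation
within any factor smaller than $e$ is undecidable}. The same lower bound holds for
the sample complexity at every fixed accuracy and confidence, and for the agnostic
sample complexity when $\epsilon$ is close to $1/2$. It holds even if the
probabilities are known to be supported on a bounded number of points.

As \cite{Gan20} points out, working with real numbers avoids the undecidable
theories of the integers and the rationals. In learning problems these theories
return through finite configurations of unbounded size: a rotation of the circle
has a finite orbit exactly when it turns by a rational fraction of the circle. In
Section \ref{sec:graph} we use this to turn a Diophantine equation into a
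semialgebraic graph. If the equation is solvable, the graph has a finite regular
subgraph of large degree. If not, it has an orientation with out-degrees at most
$4$, so that one end of each edge reveals a short list containing the other end.
The graph is modelled on the expanders of \cite{Mar73}. For an earlier and
different use of Hilbert's tenth problem on finite structures of unbounded size,
see \cite{HN11}.

Section \ref{sec:class} amplifies this difference to the full factor $e$. The name
of a hypothesis is shared among its positive points, so that $d$ of them reveal
almost nothing and $d+2$ of them almost determine it. Every two positive points
also hold the two ends of an edge. An orientation then makes the positive points
into a tournament, in which each point gives away the shares of the points it
beats, and a few random observations beat almost all the others. We borrow
replicated secret sharing from \cite{ISN87}, pairwise consistency checks from its
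verifiable version \cite{Mau06}, and locally indistinguishable random sets from
visual cryptography \cite{NS94}. Consequences for provability in ZFC are given in
Section \ref{sec:logic}.

\section{Approximability of the optimal error and of the sample complexity}
\label{sec:main}

Throughout, $\K$ is either $\mathbb R$ or the field $\mathbb A$ of real algebraic
numbers, and $[n]=\{1,\dots,n\}$. A set is semialgebraic if it is defined over $\K$
by a first-order formula in the language of ordered fields, with rational
coefficients. Algorithms receive the formula as input. By the Tarski--Seidenberg
Theorem, the truth of sentences in this language is decidable \cite{BPR06}. A class
$\cH=\{h_\theta:\theta\in\Theta\}$ of functions $\cX\to\{0,1\}$ is
{\bf semialgebraic} if the nonempty sets $\cX$ and $\Theta$ and the set
$\{(\theta,x):h_\theta(x)=1\}$ are.

As in \cite{BD19}, all probabilities $P$ on $\cX\times\{0,1\}$ are finitely
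supported. A predictor is a function $f:\cX\to[0,1]$, read as the probability of
answering $1$, and its error is $\err_P(f)=E_P|f(X)-Y|$. Put
$\opt(P)=\min_{h\in\cH}\err_P(h)$, and call $P$ realizable if $\opt(P)=0$. An
$m$-learner is any function $G$ from samples $S\in(\cX\times\{0,1\})^m$ to
predictors, which need not belong to $\cH$. The {\bf optimal error} is
\[
R_\cH(m)=\inf_G\ \sup_{P\text{ realizable}}\ E_{S\sim P^m}\,\err_P(G(S)).
\]
The {\bf sample complexity} $m_\cH(\epsilon,\delta)$ is the least $m$ for which
some $m$-learner satisfies
\[
P^m\big(\err_P(G(S))\le\opt(P)+\epsilon\big)\ge1-\delta
\]
for all realizable $P$. Requiring this for all $P$ defines the agnostic sample
complexity $m^{\rm ag}_\cH(\epsilon,\delta)$. An algorithm {\bf approximates} a
quantity $v$ within a factor $c$ if it returns a rational $T$ with
$T/c\le v\le T$.

\begin{theorem}\label{thm:main}
There is an algorithm which, given a semialgebraic class $\cH$ and $m\ge1$,
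approximates $R_\cH(m)$ within a factor $e$. For $c<e$, there is no algorithm which
does so within a factor $c$.
\end{theorem}

\begin{proof}
For $x=(x_0,\dots,x_m)\in\cX^{m+1}$ let
$B(x)=\{(h(x_0),\dots,h(x_m)):h\in\cH\}$. A \emph{rule} assigns a number
$\xi_i(y_{-i})\in[0,1]$ to each position $i$ and each labelling $y_{-i}$ of the
other positions. Its loss on $y\in\{0,1\}^{m+1}$ is
$\frac1{m+1}\sum_i|\xi_i(y_{-i})-y_i|$. Let $T(B)$ be the minimum over rules of the
largest loss on $B$. This is the value of a linear program with rational data.
Whether a given $B$ equals $B(x)$ for some $x$ is a first-order sentence, so
$T=\max_xT(B(x))$ is computable. We recall why $T/e\le R_\cH(m)\le T$.

Fix an optimal rule for each $B$. Given a sample and a test point, insert the test
point in the sample at a uniformly random position, and let $x$ be the resulting
tuple. Predict with the optimal rule for $B(x)$, averaged over the position. For
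realizable $P$, the labelled tuple is independent of the position and its labels
lie in $B(x)$. So the expected error is at most $T$.

Conversely, fix $G$, and fix $x$ with $T(B(x))=T$. Let $\xi_i(y_{-i})$ be the mean
of $G(S)(x_i)$ when $S$ consists of $m$ independent uniform draws from the
$(x_j,y_j)$, $j\ne i$. This rule has loss at least $T$ on some $y\in B(x)$. Let $P$
be the law of $(x_i,y_i)$ for a uniform index $i$. With probability
$(1-\frac1{m+1})^m\ge1/e$ the test index differs from all the training indices.
Given this event, the expected error of $G$ is the loss of the rule on $y$. Hence
$R_\cH(m)\ge T/e$.

For the second assertion we use Theorem \ref{thm:gap} below. It computes a class
$\cH_Q$ from an integer polynomial $Q$, whose solvability is undecidable. Apply it
with $\delta=\eta$, $\rho=1$ and $m=\lfloor2(1-\eta)d\rfloor$. Then
\begin{equation}\label{eq:gap}
R_{\cH_Q}(m)\ge(1-\eta)\big(\tfrac12-\eta\big)\ \text{ if $Q$ is solvable},\qquad
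R_{\cH_Q}(m)\le\frac d{em}+2\eta\ \text{ otherwise}.
\end{equation}
For small $\eta$ and large $d$ these bounds are close to $1/2$ and $1/(2e)$, so
their ratio exceeds $c$. An approximation within a factor $c$ would then decide
whether $Q$ is solvable.
\end{proof}

\begin{theorem}\label{thm:pac}
Fix $c<e$ and $\delta\in(0,1)$. For each $\epsilon\in(0,1/2)$, no algorithm
approximates $m_\cH(\epsilon,\delta)$ within a factor $c$ for all semialgebraic
$\cH$. If $\epsilon<1/2$ is close enough to $1/2$, the same holds for
$m^{\rm ag}_\cH(\epsilon,\delta)$. Both statements remain true if only
probabilities supported on at most $\overline n$ points are considered, for any
large enough constant $\overline n$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:gap} with a small $\eta$ and with some
$\delta'<\min\{\delta,1-\delta,1/4\}$ in place of $\delta$. Take
$\rho=\epsilon/(\frac12-\eta)$. If $Q$ is solvable, then
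$m_{\cH_Q}(\epsilon,\delta)>(1-\eta)(1-2\eta)d/\epsilon$. If not, then
$m_{\cH_Q}(\epsilon,\delta)\le\lceil d/(e(\epsilon-\eta))\rceil$. The ratio of the
two bounds exceeds $c$ for small $\eta$ and large $d$.

In the agnostic case put $\eta=\frac12-\epsilon$ and $\rho=1$. If $Q$ is solvable,
then $m^{\rm ag}_{\cH_Q}(\epsilon,\delta)>2(1-\eta)d$. If not, we claim that
$m=\lceil d/(e(\frac12-8\eta/\delta'))\rceil$ observations suffice. Consider the
event in part (b) of Theorem \ref{thm:gap}. When $\opt(P)\ge2\eta$, the error is at
most $\frac12+\eta\le\opt(P)+\epsilon$. When $\opt(P)<2\eta$, it is at most
$\frac12-8\eta/\delta'+6\eta/\delta'+\eta\le\epsilon$. Again the ratio exceeds $c$
for small $\eta$ and large $d$.

The lower bounds only use supports of size at most $d^2+1$, and $d$ does not depend
on $Q$.
\end{proof}

Theorem 2.1 of \cite{Gan20} is stated for probabilities of uniformly bounded
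support, and its proof passes from these to one fixed finite set of features. For a
class given by a formula, and for the learners considered here, Theorem
\ref{thm:pac} shows that no such passage can be computed.

\begin{example}
A coin toss has error $0.5$. For every $m$, an algorithm can tell the classes with
$R_\cH(m)\ge0.49$ from those with $R_\cH(m)\le0.18$, because $0.18\,e<0.49$. By
\eqref{eq:gap}, there is an $m$ for which no algorithm can tell them from those
with $R_\cH(m)\le0.19$.
\end{example}

\section{Undecidability of sparsity of semialgebraic graphs by Matiyasevich's
Theorem}\label{sec:graph}

Call $Q\in\mathbb Z[y_1,\dots,y_r]$ {\bf solvable} if it has a zero in
$\{2,3,\dots\}^r$. By the theorem of Davis, Putnam, Robinson and Matiyasevich
\cite{Mat93}, and a shift of the variables, no algorithm decides solvability.

\begin{theorem}\label{thm:graph}
Given $Q$ and $q\ge2$, one can compute a semialgebraic set $W$ of points with
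nonnegative coordinates, and semialgebraic bijections $\gamma_{ab}:W\to W$ for
$a,b\in[q]$, with the following properties. Let $\Gamma$ be the graph on
$\{0,1\}\times[q]\times W$ whose edges join $(0,a,z)$ to $(1,b,\gamma_{ab}z)$.
\begin{enumerate}
\item[(i)] If $Q$ is solvable, there is a nonempty finite set $W_0\subseteq W$ of
rational points which every $\gamma_{ab}$ maps onto itself.
\item[(ii)] Otherwise $\Gamma$ has an orientation with all out-degrees at most $4$.
When $\K=\mathbb A$ the orientation is computable.
\end{enumerate}
\end{theorem}

The middle coordinate of a vertex is called its \emph{colour}. Each vertex has
exactly one neighbour of each colour.

\begin{proof}
\emph{Step 1: solvability as torsion.} For $v>1$, represent the groups
$A(v)=\K/v\mathbb Z$ on $[0,v)$ and $M(v)=\K_{>0}/v^{\mathbb Z}$ on $[1,v)$. Their
operations are semialgebraic, uniformly in $v$. The element $1$ has finite order in
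$A(v)$ exactly when $v$ is rational. An element $u\in(1,v)$ has finite order in
$M(v)$ exactly when $v$ is a rational power of $u$.

Let $\Lambda$ be the semialgebraic set of all $t=(w,y_1,\dots,y_r)$ with $w>2$ and
$y_i>1$ such that
\begin{equation}\label{eq:lambda}
|Q(y')|<1\quad\text{whenever }|y_i'-y_i|\le y_i^2/w\text{ for all }i.
\end{equation}
For $t\in\Lambda$ put $\beta=1+1/w$ and $v_i=1+y_i/w$. Define a group and an
element of it by
\[
C_t=A(w)\times M(w)\times\prod_{i=1}^r\big(A(v_i)\times M(v_i)\big),\qquad
\tau_t=\big(1,2,(1,\beta),\dots,(1,\beta)\big).
\]
We claim that $Q$ is solvable exactly when some $\tau_t$ has finite order, and that
$t$ can then be taken rational.

Suppose $\tau_t$ has finite order. Then $w$ is both rational and a rational power
of $2$, so it is an integer. Also $v_i$ is rational and equals $\beta^{n_i/k}$ for
some coprime positive integers $n_i,k$. It follows that $\beta=(w+1)/w$ is the
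$k$-th power of a rational. So $w$ and $w+1$ are both $k$-th powers, which forces
$k=1$. Hence
\begin{equation}\label{eq:geom}
y_i=1+\beta+\dots+\beta^{n_i-1},
\end{equation}
and $n_i\ge2$ because $y_i>1$. This gives
$n_i\le y_i\le n_iv_i\le n_i+y_i^2/w$. By \eqref{eq:lambda}, the integer
$Q(n_1,\dots,n_r)$ is zero.

Conversely, given a zero $(n_1,\dots,n_r)$, take $w=2^a$ and define $y_i$ by
\eqref{eq:geom}. Then $y_i\to n_i$ as the integer $a$ grows, so $t\in\Lambda$ for
large $a$. This $t$ is rational and $v_i=\beta^{n_i}$, so $\tau_t$ has finite
order.

\emph{Step 2: the maps.} Let $W=\{(t,z_0,z_1):t\in\Lambda,\ z_0,z_1\in C_t\}$, and
write $C_t$ additively. Identify the pairs $(a,b)$ with the integers $s\in[q^2]$.
With $L=7q^4$, put
\[
\ell_s=z_0+sz_1+s^2\tau_t,\qquad
\gamma_s(t,z_0,z_1)=(t,\ z_0+Ls\ell_s,\ z_1-L\ell_s).
\]
The map $\gamma_s$ leaves $\ell_s$ unchanged, so replacing $L$ by $-L$ gives its
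inverse. If $Q$ is solvable, take a rational $t$ with $\tau_t$ of finite order.
Then $W_0=\{t\}\times\langle\tau_t\rangle^2$ satisfies (i).

\emph{Step 3: sparsity.} Suppose $Q$ is not solvable. We show that every nonempty
finite subgraph of $\Gamma$ has a vertex of degree at most $2$. We may assume the
subgraph is connected, so that its vertices share the same $t$. The element
$\tau_t$ has infinite order. Together with the coordinates $z_0,z_1$ of the
vertices, it generates a finitely generated abelian group. This group therefore has
a homomorphism $\psi$ to $\mathbb Z$ with $\psi(\tau_t)\ne0$.

Attach to each vertex the polynomial
$\varphi(s)=\psi(z_0)+\psi(z_1)s+\psi(\tau_t)s^2$. Call the largest absolute value
of its coefficients the height of the vertex, and take a vertex of maximal height
$H\ge1$. The Lagrange polynomials of three distinct nodes in $[q^2]$ have
coefficients of absolute value at most $q^4$. Hence $|\varphi(s)|<H/(3q^4)$ for at
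most two $s\in[q^2]$. For any other $s$,
\[
|\psi(z_1\pm L\ell_s)|\ge L|\varphi(s)|-H\ge\tfrac43H,
\]
so a neighbour obtained through $\gamma_s$ or $\gamma_s^{-1}$ lies outside the
subgraph. Distinct edges at a vertex use distinct values of $s$, so our vertex has
degree at most $2$.

\emph{Step 4: the orientation.} By repeatedly removing a vertex of degree at most
$2$, we can orient every finite subgraph with out-degrees at most $2$. In
particular it has at most twice as many edges as vertices.

Call a finite set of vertices closed if every vertex outside it has at most two
neighbours in it. Every finite set extends to a finite closed set: keep adding
vertices which have at least three neighbours in the current set. Each addition
increases the nonpositive integer $\#\text{edges}-2\,\#\text{vertices}$, so the
process stops.

When $\K=\mathbb A$, enumerate the vertices and compute in this way finite closed
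sets $\emptyset=S_0\subseteq S_1\subseteq\cdots$ exhausting $\Gamma$. Orient the
edges inside $S_{n+1}\setminus S_n$ with out-degrees at most $2$. Orient the edges
between $S_{n+1}\setminus S_n$ and $S_n$ towards $S_n$. All out-degrees are then at
most $4$. When $\K=\mathbb R$, do the same in each connected component, choosing an
enumeration of each by the axiom of choice.
\end{proof}

The graph by itself already gives an undecidable instance of the problem of
estimating the maximum (EMX) of \cite{BD19}.

\begin{example}
Take $q=13$. A randomized learner sees one vertex drawn from a probability $P$ on
the vertices of $\Gamma$, and returns an edge. It succeeds if the mass of this edge
is within $1/3$ of the largest mass of an edge.

If $Q$ is solvable, let $P$ be uniform on the ends of a uniformly random edge of
the finite $13$-regular subgraph over $W_0$. Only that edge is a success, so every
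learner succeeds with probability at most $1/13$ for some $P$.

If $Q$ is not solvable, return a uniformly random edge leaving the observed vertex,
or any edge at that vertex if none leaves it. Let $u\to v$ be a heaviest edge; we
may assume $P(u)+P(v)>1/3$. If $P(u)>1/3$, the learner succeeds with probability at
least $P(u)/4>1/12$. Otherwise every edge at $v$ is a success, and the probability
is at least $P(v)+P(u)/4>1/12$.

So it is undecidable whether one observation suffices for $\epsilon=1/3$ and
$\delta=11/12$, even for supports of size two.
\end{example}

\section{Reduction from graphs to hypothesis classes}\label{sec:class}

\begin{theorem}\label{thm:gap}
Let $\eta,\delta\in(0,1/4)$, and let the integer $d$ be large enough in terms of
$\eta$ and $\delta$. From $Q$ one can compute a semialgebraic class $\cH_Q$ with
the following properties.
\begin{enumerate}
\item[(a)] Suppose $Q$ is solvable, $0<\rho\le1$ and $m\le2(1-\eta)d/\rho$. For
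every $m$-learner $G$ there is a realizable $P$, supported on at most $d^2+1$
points, such that
\[
P^m\Big(\err_P(G(S))>\big(\tfrac12-\eta\big)\rho\Big)\ge1-\delta.
\]
\item[(b)] Suppose $Q$ is not solvable and $m\ge\eta d$. There is an $m$-learner
$G$ such that, for every $P$,
\[
P^m\Big(\err_P(G(S))\le
\min\Big\{\frac d{em}+\frac{3\opt(P)}\delta,\ \frac12\Big\}+\eta\Big)\ge1-\delta.
\]
Its predictors take values in $\{0,1\}$, and it is computable when $\K=\mathbb A$.
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem. Distances between laws are in total
variation.

\subsection{Construction of the class}

Put $N=d^2$ and $\lambda=2^{-N-1}$. Given $\sigma\subseteq[N]$, call
$A\subseteq[N]$ \emph{$\sigma$-small} if $|A\cap\sigma|\le d$.

\begin{lemma}\label{lem:mask}
For each $\sigma$ there is a law $\mu_\sigma$ on the $\sigma$-small sets which
gives each of them probability at least $\lambda^N/2$, and has the following
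property. If $\Phi\sim\mu_\sigma$ and $K$ is $\sigma$-small, then $\Phi\cap K$
contains each element of $K$ independently with probability $\lambda$.
\end{lemma}

\begin{proof}
Let $\mu_\sigma(A)=\sum_B(-1)^{|B\setminus A|}\lambda^{|B|}$, summed over the
$\sigma$-small $B\supseteq A$. The sum is empty unless $A$ is $\sigma$-small. In
that case it is at least $\lambda^{|A|}(1-2^N\lambda)=\lambda^{|A|}/2$. By M\"obius
inversion, $\sum_{B\supseteq A}\mu_\sigma(B)=\lambda^{|A|}$ for every
$\sigma$-small $A$. For $A=\emptyset$ this says that $\mu_\sigma$ is a probability.
For $A\subseteq K$ it determines the law of $\Phi\cap K$.
\end{proof}

Let $n=2d\lambda^{-N}$. A \emph{pattern} is a tuple
$\pi=(\sigma,\Phi_1,\dots,\Phi_n)$ in which each $\Phi_k$ is $\sigma$-small. We
always put $\Phi_0=\emptyset$. Let $\Pi$ be the finite set of patterns. The next
lemma is a standard random coding argument.

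\begin{lemma}\label{lem:code}
There are $q\ge2$ and words $\kappa^\omega\in[q]^N$, indexed by
$\omega\in\Omega=\Pi\times[q^{d+1}]$, such that:
\begin{enumerate}
\item[(i)] For each $\pi$ and each $K\subseteq[N]$ with $|K|\le d$, if $l$ is
uniform in $[q^{d+1}]$, then the law of $\kappa^{(\pi,l)}|_K$ is within $1/d$ of
the uniform law on $[q]^K$.
\item[(ii)] For each $Z\subseteq[N]\times[q]$ with $|Z|\le5N^2$, at most $5N^2$
indices $\omega$ satisfy $(j,\kappa^\omega_j)\in Z$ for at least $d+2$ values of
$j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the words independently and uniformly, and let $q\to\infty$. In (i), the
number of $l$ giving a prescribed restriction is binomial with mean at least $q$.
By Chernoff's bound, its relative deviation from the mean exceeds $1/d$ with
probability at most $2\exp(-q/(3d^2))$. There are at most $|\Pi|2^Nq^d$ such
numbers, so (i) holds with probability tending to $1$.

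In (ii), put $z=5N^2$. A given word meets a given $Z$ in at least $d+2$ places with
probability at most $(z/q)^{d+2}$. So (ii) fails with probability at most
\[
(Nq+1)^z\big(|\Pi|\,q^{d+1}(z/q)^{d+2}\big)^{z+1}=O(1/q).\qedhere
\]
\end{proof}

Fix such $q$ and words; they do not depend on $Q$. Let $\Gamma$ be the graph of
Theorem \ref{thm:graph}. Applying $u\mapsto1/(2+u)$ to each coordinate, we regard
its vertices as points of a cube $V=[0,1)^\nu$ over $\K$. The cube is a group under
addition modulo $1$.

The set $\cX$ of features consists of all triples
\[
x=(i,J,g),\qquad i\in[N],\quad J\subseteq\{0,\dots,n\},\quad g:J\to V^{N\times N}.
\]
Thus a point has an index $i$ and holds one matrix for each $k\in J$, and $\cX$ is
a finite union of cubes. Two points $(i,J,g)$ and $(i',J',g')$ \emph{agree} if
$g=g'$ on $J\cap J'$. For $x=(i,J,g)$ and $j\in[N]$ put
\[
u_j(x)=\sum_{k\in J}g(k)_{ij}\in V.
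\]

Let $\omega\in\Omega$ have pattern $(\sigma,\Phi_1,\dots,\Phi_n)$, and let
$F:\{0,\dots,n\}\to V^{N\times N}$. They determine $N$ points
\begin{equation}\label{eq:points}
x_i=(i,J_i,F|_{J_i}),\qquad J_i=\{k:i\notin\Phi_k\},\qquad i\in[N],
\end{equation}
which agree with each other. Call $(\omega,F)$ \emph{admissible} if, for all
distinct $i,j\in\sigma$,
\begin{equation}\label{eq:adm}
u_j(x_i)\text{ is a vertex of $\Gamma$ of colour $\kappa_i^\omega$, and it is
adjacent to }u_i(x_j).
\end{equation}
The class $\cH_Q$ consists of the indicator functions $h_{\omega,F}$ of the sets
$\{x_i:i\in\sigma\}$, for admissible $(\omega,F)$. It is nonempty, since
$\sigma=\emptyset$ is allowed. As $\Omega$ is finite, the class is semialgebraic
and its formula is computable from $Q$. Every $J_i$ contains $0$, so all hypotheses
vanish at the point $x_*=(1,\emptyset,\emptyset)$.

\subsection{The solvable case}

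We prove (a). Let $U$ be the subgroup of $V$ generated by the vertices over $W_0$.
It is finite because they are rational. Choose $(\omega,F)$ at random as follows.
\begin{enumerate}
\item Choose $\sigma\subseteq[N]$ uniformly, then $\Phi_1,\dots,\Phi_n$
independently from $\mu_\sigma$, and $l\in[q^{d+1}]$ uniformly. This gives
$\omega$.
\item Put $a_i=\kappa_i^\omega$ for $i\in\sigma$. For $i\notin\sigma$ choose
$a_i\in[q]$ independently and uniformly.
\item For $i<j$ choose $z_{ij}\in W_0$ independently and uniformly. Let $u_{ij}$ be
the vertex $(0,a_i,z_{ij})$ and $u_{ji}$ the vertex
$(1,a_j,\gamma_{a_ia_j}z_{ij})$. Put $u_{ii}=0\in V$.
\item Independently for each $(i,j)$, choose $(F(k)_{ij})_{k=0}^n$ uniformly among
the elements of $U^{n+1}$ with $\sum_{k\in J_i}F(k)_{ij}=u_{ij}$.
\end{enumerate}
Then $u_j(x_i)=u_{ij}$, so $(\omega,F)$ is admissible. Put $y_i=1$ for $i\in\sigma$
and $y_i=0$ otherwise. Let $P$ give mass $\rho/N$ to each $(x_i,y_i)$ and mass
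$1-\rho$ to $(x_*,0)$. It is realized by $h_{\omega,F}$.

\begin{lemma}\label{lem:hide}
For each $K\subseteq[N]$ there is a law $\mathcal L_K$ such that, whenever $K$ is
$\sigma$-small, the conditional law of $(x_i)_{i\in K}$ given $\sigma$ is within
$2/d$ of $\mathcal L_K$.
\end{lemma}

\begin{proof}
The tuple $(x_i)_{i\in K}$ is a function of the traces $\Phi_k\cap K$ and of the
matrices $F(k)$ for $k\in J_K=\bigcup_{i\in K}J_i$. By Lemma \ref{lem:mask}, the
law of the traces does not depend on $\sigma$. By the same lemma, some $\Phi_{k^*}$
equals $K$, except with probability at most
$(1-\lambda^N/2)^n\le e^{-d}\le1/d$. Condition on a pattern with this property.

Consider first the rows $i\notin K$. Here $k^*\in J_i\setminus J_K$. So, whatever
$u_{ij}$ is, the entries $F(k)_{ij}$ with $k\in J_K$ are independent and uniform on
$U$. They are also independent of the other rows.

The rows $i\in K$ are generated in step 4 from the traces and from
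$(u_{ij})_{i\in K,\,j\in[N]}$ alone. Each $\gamma_{ab}$ preserves the uniform law
on $W_0$. Hence, given all the colours, the law of $(u_{ij})_{i\in K,\,j\in[N]}$
depends only on $(a_i)_{i\in K}$. Finally, by Lemma \ref{lem:code}(i) applied to
$K\cap\sigma$, the law of $(a_i)_{i\in K}$ is within $1/d$ of uniform.

Let $\mathcal L_K$ be the law obtained by generating the traces and the rows as
just described, with exactly uniform colours on $K$. It does not depend on
$\sigma$, and the two errors add up to at most $2/d$.
\end{proof}

Fix an $m$-learner $G$. Below, the constants in $O(\cdot)$ depend only on $\eta$.
Generate the sample by drawing $m$ indices from $[N]\cup\{*\}$, independently of
$(\omega,F)$. Let $K$ be the set of indices in $[N]$ which occur. The number of
draws in $[N]$ is binomial with mean at most $2(1-\eta)d$. By Chebyshev's
inequality, $|K|\le(2-\eta)d-2$ except with probability $O(1/d)$. Condition on a
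sequence of indices satisfying this bound, and put
\[
\Delta_j=|G(S)(x_j)-y_j|-\tfrac12=\big(G(S)(x_j)-\tfrac12\big)(1-2y_j).
\]

Take distinct $j,j'\notin K$, and let $K'=K\cup\{j,j'\}$. The binomial variable
$|K'\cap\sigma|$ has mean at most $(1-\eta/2)d$. So $K'$ is $\sigma$-small except
with probability $O(1/d)$. By Lemma \ref{lem:hide}, the joint law of $\sigma$ and
$(x_i)_{i\in K'}$ is within $O(1/d)$ of the product of the uniform law and
$\mathcal L_{K'}$. Under the product law, $y_j$ and $y_{j'}$ are fair bits,
independent of each other and of $(S,x_j,x_{j'})$, so $\Delta_j\Delta_{j'}$ has
mean zero. Under the true law its mean is therefore $O(1/d)$.

The remaining pairs $(j,j')$ form a fraction $O(d/N)=O(1/d)$ of $[N]^2$. Hence the
average $\overline\Delta=\frac1N\sum_j\Delta_j$ has second moment $O(1/d)$, and
$\overline\Delta>-\eta$ except with probability $O(1/d)$. Now
$\err_P(G(S))\ge\rho(\frac12+\overline\Delta)$. So for large $d$ the inequality in
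(a) holds on average over our random $P$, and hence for some $P$. This proves (a).

\subsection{The unsolvable case}

We prove (b). Orient $\Gamma$ as in Theorem \ref{thm:graph}(ii). Put
$\alpha=\eta/4$, and fix an integer $s$ with
\begin{equation}\label{eq:s}
\frac1{\alpha(s+1)}+\frac{e^{-\alpha s}}\alpha\le\frac\delta2.
\end{equation}
The first $m_1=m-\lceil\sqrt m\rceil$ observations are used for training and the
rest for validation. For large $d$ we have $s\le\min\{N,m_1\}$.

A point $x$ of index $i$ \emph{suggests} the following pairs. For each $j$ such
that $u_j(x)$ is a vertex, it suggests $(i,a)$, where $a$ is the colour of
$u_j(x)$. It also suggests $(j,b)$ for the colour $b$ of each out-neighbour of
$u_j(x)$. This makes at most $5N$ pairs in all.

For a set $A$ of at most $s$ points, let $\Omega(A)$ be the set of $\omega$ such
that $(j,\kappa_j^\omega)$ is suggested by a point of $A$ for at least $d+2$ values
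of $j$. By Lemma \ref{lem:code}(ii), $|\Omega(A)|\le5N^2$. For any $\omega$, with
$\sigma$ and $J_j$ read from its pattern, define a $\{0,1\}$-valued predictor by
\[
f_{A,\omega}(j,J,g)=1\iff j\in\sigma,\ J=J_j,\text{ and $(j,J,g)$ agrees with every
point of }A.
\]
The learner forms the following candidates:
\begin{itemize}
\item the constants $0$ and $1$;
\item the predictor $f_0$ which gives each training point the label of its first
occurrence, and gives all other points the label $0$;
\item the predictors $f_{A,\omega}$, for all sets $A$ of at most $s$ training
points and all $\omega\in\Omega(A)$.
\end{itemize}
It returns a candidate with the fewest mistakes on the validation observations.
When $\K=\mathbb A$, every step is computable.

There are at most $3+5N^2(m+1)^s$ candidates, and $N\le(m/\eta)^2$. So their number
is bounded by a fixed polynomial in $m$. By Hoeffding's inequality and a union
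bound, for large $d$ the error of the output exceeds that of the best candidate by
more than $\alpha$ with probability at most $\delta/4$. One of the constants has
error at most $1/2$. It remains to show that, with probability at least
$1-3\delta/4$, some candidate has error at most
\begin{equation}\label{eq:target}
\frac d{em}+\frac{3\opt(P)}\delta+3\alpha.
\end{equation}
Let $h=h_{\omega,F}$ attain $\opt(P)$. Use the notation \eqref{eq:points}, and put
$p_i=P(x_i,1)$ for $i\in\sigma$.

\medskip\noindent
\emph{Case 1: some $I\subseteq\sigma$ with $|I|\le d+1$ has
$\sum_{i\in\sigma\setminus I}p_i\le\alpha$.}
The predictor $f_0$ can err on $(x,y)$ in three ways.

First, $y\ne h(x)$. These examples have mass $\opt(P)$.

Second, $y=h(x)$, but the first training occurrence of $x$ has the opposite label.
The expected mass of these examples is at most
\[
\sum_xP(x,h(x))\,\frac{P(x,1-h(x))}{P(x,0)+P(x,1)}\le\opt(P),
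\]
where the sum is over the points of positive mass. By Markov's inequality, this
mass is at most $2\opt(P)/\delta$ with probability at least $1-\delta/2$.

Third, $(x,y)=(x_i,1)$ for some $i\in\sigma$, and this example does not occur in
training. These examples have mass at most $\alpha+M$, where $M$ is the sum of
$p_i$ over the unseen examples with $i\in I$. Since $p\,e^{-m_1p}\le1/(em_1)$, the
mean of $M$ is at most $(d+1)/(em_1)$. As $m\ge\eta d$, this is at most
$d/(em)+\alpha/2$ for large $d$. The events that two distinct examples are unseen
are negatively correlated, so the variance of $M$ is at most
$\sum_ip_i^2(1-p_i)^{m_1}\le1/m_1$. Thus, for large $d$, we have
$M\le d/(em)+\alpha$ with probability at least $1-\delta/4$.

Adding the three contributions shows that $f_0$ meets the bound \eqref{eq:target}
with probability at least $1-3\delta/4$.

\medskip\noindent
\emph{Case 2: every $I\subseteq\sigma$ with $|I|\le d+1$ has
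$\sum_{i\in\sigma\setminus I}p_i>\alpha$.}
In particular $|\sigma|\ge2$. Let $A$ be the set of those $x_i$, $i\in\sigma$, for
which $(x_i,1)$ is among the first $s$ observations. We show that $f_{A,\omega}$ is
likely to be both a candidate and accurate.

For $i,j\in\sigma$, write $i\to j$ if $i=j$, or if the edge in \eqref{eq:adm} is
oriented from $u_j(x_i)$ to $u_i(x_j)$. At least one of $i\to j$ and $j\to i$
always holds. If $i\to j$, then $x_i$ suggests $(j,\kappa_j^\omega)$. Let
\[
D=\{j\in\sigma:\ i\to j\text{ for some }x_i\in A\}.
\]
Among $s+1$ observations, call one \emph{unbeaten} if it equals $(x_j,1)$ with
$j\in\sigma$, and none of the other $s$ equals $(x_i,1)$ with $i\to j$. At most one
observation is unbeaten. So for independent draws, by symmetry, the last one is
unbeaten with probability at most $1/(s+1)$. This probability is the mean of
$\sum_{j\in\sigma\setminus D}p_j$. If $|D|\le d+1$, that sum exceeds $\alpha$.
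Therefore $|D|\ge d+2$, and so $\omega\in\Omega(A)$, except with probability at
most $1/(\alpha(s+1))$.

The points \eqref{eq:points} agree with each other, so $f_{A,\omega}=1$ wherever
$h=1$. Now fix $x$ with $h(x)=0$. Then $f_{A,\omega}(x)=0$ unless $x=(j,J_j,g)$
with $j\in\sigma$. In that case $x\ne x_j$, so we can fix $k\in J_j$ with
$g(k)\ne F(k)$. Then $x$ agrees with $x_i$ only if $k\notin J_i$, that is, only if
$i\in\Phi_k$. Since $|\Phi_k\cap\sigma|\le d$, the examples $(x_i,1)$ with
$i\in\sigma\setminus\Phi_k$ have total mass greater than $\alpha$. Hence
$f_{A,\omega}(x)=1$ with probability at most $(1-\alpha)^s\le e^{-\alpha s}$.
Averaging over $x$ and using Markov's inequality, we find that $f_{A,\omega}$
differs from $h$ on a set of mass at most $\alpha$, except with probability at most
$e^{-\alpha s}/\alpha$.

By \eqref{eq:s}, with probability at least $1-\delta/2$ the predictor
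$f_{A,\omega}$ is a candidate with error at most $\opt(P)+\alpha$. This meets the
bound \eqref{eq:target}, and completes the proof of Theorem \ref{thm:gap}. \qed

\section{Logical complexity}\label{sec:logic}

The undecidability does not come from classes of growing dimension. There is a
single polynomial $Q(a,y_1,\dots,y_r)$ whose solvability is undecidable as the
integer $a$ varies \cite{Mat93}, and $a$ enters our construction only through
\eqref{eq:lambda}. So for each $c<e$, each of the negative results already holds in
one semialgebraic family indexed by an integer. The number of variables and the
degrees are fixed in this family, and every hypothesis is the indicator of at most
$d^2$ points. The fixed sizes are enormous, and we have made no attempt to reduce
them.

The gap also limits what can be proved about a single class.

\begin{corollary}
Assume that ZFC is consistent. Let $1<c<e$, $\epsilon\in(0,1/2)$ and
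$\delta\in(0,1)$ be rational. There are a semialgebraic class $\cH$ and an integer
$M$ such that ZFC proves
\[
m_\cH(\epsilon,\delta)\le M\quad\text{or}\quad m_\cH(\epsilon,\delta)>cM,
\]
but proves neither alternative.
\end{corollary}

\begin{proof}
Matiyasevich's Theorem is provable in Peano arithmetic \cite{HP93}. So there is a
polynomial $Q$ whose unsolvability is provably equivalent to a Rosser sentence for
ZFC, which ZFC neither proves nor refutes. The proof of Theorem \ref{thm:pac} takes
place in ZFC. For $\cH=\cH_Q$ it gives an $M$ such that the first alternative holds
if $Q$ is unsolvable and the second holds if $Q$ is solvable.
\end{proof}

Each alternative is equivalent to a statement of arithmetic. So, unlike the
independence in \cite{BD19}, this one is not affected by forcing and is not
resolved by the continuum hypothesis.

\section{Discussions and conclusions}

One might try to extend the procedure of \cite{Gan20} by listing all semialgebraic
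learners and testing each of them by quantifier elimination. Our construction shows
why this fails: the best learners of a semialgebraic class need not be
semialgebraic, or even Borel. The loss from such a restriction is again exactly
$e$. Here $G$ is called semialgebraic or Borel if $(S,x)\mapsto G(S)(x)$ is, and
worst cases are over realizable probabilities.

\begin{corollary}\label{cor:borel}
Let $\K=\mathbb R$. For every semialgebraic class $\cH$ and every $m\ge1$, some
semialgebraic $m$-learner has worst-case expected error at most $e\,R_\cH(m)$. For
every $c<e$ there are a semialgebraic class $\cH$ and an $m$ such that every Borel
$m$-learner has worst-case expected error greater than $c\,R_\cH(m)$.
\end{corollary}

\begin{proof}
The learner in the proof of Theorem \ref{thm:main} is semialgebraic, and its
expected error is at most $T\le e\,R_\cH(m)$.

For the second assertion take $Q=2y_1-5$. It is not solvable, so the upper bound in
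\eqref{eq:gap} holds. The point $t=(13,5/2)$ lies in $\Lambda$, and over
$\mathbb R$ the group $C_t$ is a compact torus. Each $\gamma_{ab}$ acts on
$\{t\}\times C_t^2$ as an automorphism followed by a translation, so it preserves
Haar measure. In the proof of Theorem \ref{thm:gap}(a), use this measure in place
of the uniform law on $W_0$, and use $V$ with its Haar measure in place of $U$.
That proof uses only the invariance of these laws, and all its averages are defined
when $G$ is Borel. The resulting probabilities $P$ are still finitely supported. So
the lower bound in \eqref{eq:gap} holds for every Borel learner.
\end{proof}

To summarize, $e$ is the smallest factor within which the optimal expected error of
a semialgebraic class can be computed. For the sample complexity at small fixed
$\epsilon$ and $\delta$, the best computable factor lies between $e$ and the
universal constant of \cite{EHKV89,Han16}; we have not determined it. Over the real
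algebraic numbers, the negative results hold for arbitrary and for computable
learners alike. Over $\mathbb R$ they concern arbitrary learners, as in
\cite{BD19}. By Corollary \ref{cor:borel}, the optimal error of Borel learners over
$\mathbb R$ is a different quantity, and we do not know whether it is computable.

\end{document}
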